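\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\lcp}{\mathrm{LCP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\RE}{\textsc{Random-Edge}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lem}[definition]{Lemma}
\newtheorem{thm}[definition]{Theorem}

\title{Factorial Lower Bounds for Random Pivoting on Tridiagonal and
Pentadiagonal P-Matrix Linear Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $n$ divisible by $4$, we construct a linear complementarity
problem with a tridiagonal $n\times n$ P-matrix on which the pivot rule
\RE\ needs at least $(n/4-1)!$ expected steps from every nonoptimal
basis. For large $n$, a pentadiagonal P-matrix and a suitable start
basis force $n!/(\log n)^{O(n)}$ expected steps. No nondegenerate
P-matrix problem requires more than $11\,(n-1)!$, so five diagonals
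already attain the worst case, up to lower-order terms in the exponent.
\end{abstract}

\section{Introduction}
The \emph{linear complementarity problem} $\lcp(M,q)$ with data
$M\in\R^{n\times n}$ and $q\in\R^n$ asks for $w,z\in\R^n$ with
\[
w=Mz+q,\qquad w,z\geq0,\qquad w^Tz=0 .
\]
We consider \emph{P-matrices} $M$, those whose principal minors are all
positive. The problem then has exactly one solution~\cite{STW}. A matrix
$(m_{ij})$ is \emph{tridiagonal} if its nonzero entries satisfy
$|j-i|\leq1$, \emph{pentadiagonal} if they satisfy $|j-i|\leq2$, and
\emph{lower Hessenberg} if they satisfy $j-i\leq1$.

G\"artner and Sprecher~\cite{GS} solve the tridiagonal and Hessenberg
cases in polynomial time by dynamic programming. They also exhibit a
tridiagonal instance of order four, found by computer, on which principal
pivoting can cycle. This note asks how much worse such examples can get
within a narrow band. As a measure we use the expected number of steps of
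\RE, the rule that pivots on a uniformly random infeasible index.

Morris~\cite{Morris} proved a lower bound of $((n-1)/2)!$ for odd $n$.
This is the largest published bound that we know of, with or without a
band restriction. His matrices are Hessenberg and can be reordered to be
pentadiagonal, but their graph is a cycle, so no reordering makes them
tridiagonal. A general upper bound of $(n+1)n^n$ is noted in~\cite{FFGL}.
Triangular P-matrices, and bidiagonal ones in particular, induce
decomposable orientations, on which $O(n^2)$ expected steps suffice;
see~\cite[Section~3]{GT}.

We show that with three diagonals the worst case jumps to $n^{\Theta(n)}$
(Theorem~\ref{thm:tri}). With five diagonals it is $n^{(1-o(1))n}$
(Theorem~\ref{thm:penta}). This is essentially the square of Morris's
bound, and Lemma~\ref{lem:upper} shows that the exponent cannot be
improved. Both results concern the pivot rule; they are not hardness
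results for the problem itself.

\section{The random walk}
A \emph{basis} is a set $B\subseteq[n]=\{1,\ldots,n\}$. It determines
unique vectors $w(B),z(B)$ through $w=Mz+q$, $w_i=0$ for $i\in B$, and
$z_i=0$ for $i\notin B$. The \emph{value} of $i$ at $B$ is $z_i(B)$ if
$i\in B$, and $w_i(B)$ otherwise. The problem is \emph{nondegenerate} if
no value is zero. Taking a Schur complement gives
\begin{equation}\label{eq:edge}
w_i(B')=-z_i(B)\,\frac{\det M_{BB}}{\det M_{B'B'}},
\qquad i\in B,\ B'=B\setminus\{i\},
\end{equation}
so the values of $i$ at $B$ and at $B'$ have opposite signs.

The digraph $\Or(M,q)$ of Stickney and Watson~\cite{SW} has an arc from
$B$ to $B\oplus\{i\}$ whenever the value of $i$ at $B$ is negative. In the
nondegenerate case, its only sink is the \emph{optimal basis} $\tilde B$,
and every $B$ has a directed path of length $|B\oplus\tilde B|$ to
$\tilde B$~\cite[Proposition~5]{SW}. \RE\ follows uniformly random
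outgoing arcs until it reaches $\tilde B$. The usual argument from short
paths yields the following bound.

\begin{lem}\label{lem:upper}
On every nondegenerate P-matrix problem of order $n$ and from every start
basis, \RE\ takes at most $11\,(n-1)!$ steps in expectation.
\end{lem}

\begin{proof}
Put $t_n=1$ and $t_d=1+(n-d)(1+t_{d+1})$ for $d<n$. Give a basis at
distance $d$ from $\tilde B$ the potential $t_1+\cdots+t_d$. If $d\geq1$,
at least one outgoing arc decreases the distance and at most $n-d$
increase it. The potential therefore drops by at least $1$ in
expectation. By induction, $t_{n-j}=j!\sum_{i=0}^j(i+1)/i!\leq2e\,j!$, so
no potential exceeds $4e\,(n-1)!$.
\end{proof}

\section{The tridiagonal case}
Let $n$ be divisible by $4$ and let $\varepsilon>0$. For $j\in[n]$, define
\[
\alpha_j=(-1)^{\lfloor(j-1)/2\rfloor},\qquad
\beta_j=(-1)^j\alpha_j,\qquad
\gamma_j=\begin{cases}1+\varepsilon^2j^2&j\text{ odd},\\
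1+\varepsilon^2(n+1-j)^2&j\text{ even}.\end{cases}
\]
We call $(\alpha_j,\beta_j)$ the \emph{type} of $j$. Any four consecutive
indices have four different types. Let $A$ be the tridiagonal matrix with
$-1$ below, $\varepsilon$ on, and $1$ above the diagonal, and set
\begin{equation}\label{eq:tri}
M=\mathrm{diag}(\alpha)\,A\,\mathrm{diag}(\alpha),\qquad q=-M\gamma .
\end{equation}
Since $M+M^T=2\varepsilon I$, the matrix $M$ is positive definite and thus
a P-matrix. The optimal basis is $[n]$, with $z=\gamma$. In this section,
the indices outside a basis are called its \emph{holes}.

\begin{definition}
Given a basis and $j\in[n]$, let $h<j$ and $k>j$ be the nearest holes on
either side, with $h=0$ or $k=n+1$ if there is none. We say that $j$
\emph{fits} if both of the following hold.
\begin{itemize}
\item[(L)] $\alpha_j=\alpha_h$ if $h>0$, and $\alpha_j=-\beta_j$ if $h=0$.
\item[(R)] $\beta_j=\beta_k$ if $k\leq n$, and $\beta_j=\alpha_j$ if
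$k=n+1$.
\end{itemize}
\end{definition}

Thus $\alpha$ is passed to the right and $\beta$ to the left, and a round
trip reverses the sign. This lets a path play the role of the odd cycle
in Morris's matrix.

\begin{lem}\label{lem:fit}
For sufficiently small $\varepsilon$, problem (\ref{eq:tri}) is
nondegenerate. A basic index has negative value if and only if it fits,
and a hole has negative value if and only if it does not fit.
\end{lem}

\begin{proof}
By (\ref{eq:edge}), it suffices to treat a basic index $j$. Put
$e_i=\alpha_i(\gamma_i-z_i)$ and $e_0=e_{n+1}=0$. Then
$e_i=\alpha_i\gamma_i$ at holes, and
$e_{i+1}+\varepsilon e_i-e_{i-1}=0$ for $h<i<k$. With $F_0=0$, $F_1=1$
and $F_{i+1}=\varepsilon F_i+F_{i-1}$, these equations are solved by
\[
F_{k-h}\,e_i=F_{k-i}\,e_h+(-1)^{k-i}F_{i-h}\,e_k .
\]
Setting $\gamma_0=\gamma_{n+1}=0$, $X=\gamma_hF_{k-j}$,
$Y=\gamma_kF_{j-h}$ and $Z=\gamma_jF_{k-h}$, we get
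\begin{equation}\label{eq:XYZ}
F_{k-h}\,z_j=Z-\alpha_j\alpha_hX-\beta_j\beta_kY,
\end{equation}
where a term with $X=0$ or $Y=0$ is omitted. Induction on $i$ gives
\begin{equation}\label{eq:F}
F_i=\begin{cases}
1+\frac{i^2-1}{8}\varepsilon^2+O(\varepsilon^4)&i\text{ odd},\\[2pt]
\frac{\varepsilon i}{2}\bigl(1+\frac{i^2-4}{24}\varepsilon^2
+O(\varepsilon^4)\bigr)&i\text{ even}.
\end{cases}
\end{equation}

First let $h>0$ and $k\leq n$. The claim follows from (\ref{eq:XYZ}) if
$X,Y,Z$ satisfy the three strict triangle inequalities. Write $a=j-h$ and
$b=k-j$. If exactly one of $a,b,a+b$ is even, then two of $X,Y,Z$ are
$1+O(\varepsilon^2)$ and the third is $\Theta(\varepsilon)$, which
suffices. Otherwise all three are even, and the leading terms give
$|X-Y|<Z$. In this case $h,j,k$ have equal parity, so
$\gamma_i=1+\varepsilon^2g(i)$ for $i\in\{h,j,k\}$ with one monic
quadratic $g$. Hence
\begin{align*}
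X+Y-Z&=\frac{\varepsilon^3}{2}\Bigl(b\,g(h)+a\,g(k)-(a+b)g(j)
+\frac{a^3+b^3-(a+b)^3}{24}\Bigr)+O(\varepsilon^5)\\
&=\tfrac{7}{16}\,ab(a+b)\,\varepsilon^3+O(\varepsilon^5)>0 .
\end{align*}

Next let $h=0$ and $k\leq n$. Then $X=0$ and
$Y/Z=(F_j/\gamma_j)/(F_k/\gamma_k)$. The quotient $F_i/\gamma_i$ equals
$1-(7i^2+1)\varepsilon^2/8+O(\varepsilon^4)$ for odd $i$, and
$\varepsilon i/2+O(\varepsilon^3)$ for even $i$. As $j<k$, we have $Y>Z$
for odd $j$ and $Y<Z$ for even $j$. Since $j$ is odd exactly if
$\alpha_j=-\beta_j$, the claim follows. The case $h>0$, $k=n+1$ is
symmetric, because $\gamma_{n+1-i}=\gamma_i$: here $X>Z$ for even $j$ and
$X<Z$ for odd $j$. Finally, if $h=0$ and $k=n+1$, then $z_j=\gamma_j>0$,
and (L) and (R) contradict each other.
\end{proof}

The error terms inside (\ref{eq:F}) are uniformly $O(\varepsilon^4n^4)$
for $\varepsilon\leq1/n$. For large $n$, the proof therefore works with
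$\varepsilon=n^{-3}$, and each entry of $M$ and $q$ has $O(\log n)$ bits.

The analysis of the walk follows the plan of Morris~\cite{Morris}, as
presented in~\cite[Section~4]{FFGL}: we find a level that never increases,
and observe that the lowest positive level is a trap. The \emph{level} of
a basis is the total number of conditions (L) and (R) violated by its
holes.

\begin{lem}\label{lem:level}
Every nonoptimal basis has odd level, and no arc increases the level. A
basis of level $1$ with $d$ holes has exactly one outgoing arc that
removes a hole, and at least $n/4-d$ that add one.
\end{lem}

\begin{proof}
Let $h_1<\cdots<h_d$ be the holes, $d\geq1$, and let
\[
\omega=(\alpha_{h_1},\ldots,\alpha_{h_d},\beta_{h_d},\ldots,\beta_{h_1}).
\]
The level is the number of sign changes in $(\omega,-\alpha_{h_1})$, so it
is odd. It is also half the number of sign changes in the cyclic word
$(\omega,-\omega)$. Removing a hole deletes letters, which creates no sign
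changes. Adding a hole that fits inserts letters that equal their
predecessors in the new cyclic word, which creates none either.

The holes cut $[n]$ into $d+1$ gaps. In each gap, an index fits exactly if
it has one prescribed type. From left to right, these types are
\[
(-\beta_{h_1},\beta_{h_1}),\ (\alpha_{h_1},\beta_{h_2}),\ \ldots,\
(\alpha_{h_{d-1}},\beta_{h_d}),\ (\alpha_{h_d},\alpha_{h_d}).
\]
If a hole fits, both adjacent gaps prescribe the type of that hole. At
level~$1$, exactly one hole $h^*$ does not fit, so the prescribed type is
constant on either side of $h^*$. Each of the $n/4-1$ blocks
$\{4i-3,\ldots,4i\}$ that avoid $h^*$ contains an index of the prescribed
type. At most $d-1$ of these indices are holes.
\end{proof}

\begin{thm}\label{thm:tri}
Let $n$ be divisible by $4$ and let $\varepsilon$ be sufficiently small.
On the tridiagonal problem (\ref{eq:tri}), \RE\ takes at least $(n/4-1)!$
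steps in expectation from every nonoptimal basis.
\end{thm}

\begin{proof}
Among the bases of level $1$ with $d$ holes, let $T_d$ be the least
expected time until only $d-1$ holes remain. Every basis with one hole has
level $1$, so by Lemmas~\ref{lem:level} and~\ref{lem:upper}, $T_d$ is
defined and finite for $1\leq d\leq n/4$. For $d<n/4$, a basis attaining
$T_d$ has $r\geq n/4-d$ arcs that add a hole. The walk stays at level $1$
until it stops, so
\[
T_d\geq\frac{r}{r+1}\,(T_{d+1}+T_d),
\qquad\text{whence}\qquad T_d\geq(n/4-d)\,T_{d+1}.
\]
Thus $T_1\geq(n/4-1)!$. Every walk from a nonoptimal basis visits a basis
with one hole before it stops.
\end{proof}

\section{A pentadiagonal example}\label{sec:penta}
The preceding trap keeps the walk at distance about $n/4$ from the sink.
To approach Lemma~\ref{lem:upper}, we need distance $n-o(n)$. From now on
$n$ is large, $J$ is the least odd integer with $J\geq\ln n$, and
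\[
K=5J,\qquad p=\lceil n/\ln^2n\rceil,\qquad m=(K-1)p,\qquad N=n-4m-2 .
\]
Note that $m=\Theta(n/\ln n)$.

The example has a \emph{counter} of $N$ variables, at most one of which can
enter the basis at any time. It is watched by $m$ \emph{detectors} with
two variables each. Their rest positions depend on the progress of the
counter modulo $K$. A detector moving between rest positions may raise an
alarm, and this drives counter variables out of the basis. The walk thus
has to advance the counter before the detectors react. Slowing down \RE\
by undoing its progress is a familiar idea, see for example~\cite{MS}.
The difficulty here is the band: almost no counter variable is adjacent
to a detector, and auxiliary variables running alongside the counter would
use up a constant fraction of the dimension. We therefore let the counter
report its own progress, through principal minors that oscillate.

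\begin{lem}\label{lem:osc}
There are $a_1,a_2,a_3\in\R$, thresholds $\tau_1,\ldots,\tau_m>0$, and
vectors $\chi(0),\ldots,\chi(K-1)\in\{0,1\}^m$ for which the sequence
\[
D_{-2}=D_{-1}=0,\quad D_0=1,\quad
D_\ell=a_1D_{\ell-1}+a_2D_{\ell-2}+a_3D_{\ell-3}\quad(\ell\geq1)
\]
has the following properties.
\begin{itemize}
\item[(i)] $D_\ell>0$ for all $\ell\geq0$.
\item[(ii)] For $0\leq h\leq N$, the ratio $\kappa_h=D_{h-1}/D_h$ satisfies
$\kappa_h>\tau_g$ if $\chi_g(h\bmod K)=1$, and $\kappa_h<\tau_g$ otherwise.
\item[(iii)] Any two of the vectors $\chi(c)$ differ in at least $p$
positions.
\end{itemize}
\end{lem}

\begin{proof}
Let $\varphi=\pi/K$ and $\mu\geq1$, and define the coefficients by
\[
1-a_1\xi-a_2\xi^2-a_3\xi^3=(1-\mu\xi)(1-2\xi\cos2\varphi+\xi^2).
\]
For $\mu=1$, the sequence is
\[
S_\ell=\frac{\sin((\ell+1)\varphi)\,\sin((\ell+2)\varphi)}
{\sin\varphi\,\sin2\varphi}.
\]
It is nonnegative, has period $K$, and vanishes exactly for
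$\ell\equiv-1,-2\pmod K$. For $\mu>1$, comparing generating functions gives
\[
D_\ell=S_\ell+(\mu-1)\sum_{j=0}^{\ell-1}\mu^{\ell-1-j}S_j ,
\]
which proves (i).

Let $c=h\bmod K$ and let $\mu$ decrease to $1$. If $c\leq K-3$, then
$\kappa_h$ tends to $\sin(c\varphi)/\sin((c+2)\varphi)$. This limit is
strictly increasing in $c$, and it differs from~$1$ because $K$ is odd. If
$c=K-2$, then $\kappa_h\to\infty$. If $c=K-1$, then $S_{h-1}=S_h=0$, so
$\kappa_h=1/\mu\to1$. The $K$ residues thus have $K$ different limits in
$[0,\infty]$. Choose a number strictly between each two consecutive
limits, and use it for $p$ of the thresholds. Let $\chi_g(c)=1$ exactly if
the limit for $c$ exceeds $\tau_g$. Then (iii) holds, and (ii) holds once
$\mu$ is close enough to $1$.
\end{proof}

We name the $n$ variables, in this order,
\[
u_N,\ldots,u_1,\ \ t,\ s_0,\ \ s_1,x_1,s_2,y_1,\ \ s_3,x_2,s_4,y_2,\ \
\ldots,\ \ s_{2m-1},x_m,s_{2m},y_m ,
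\]
and regard bases as sets of variables. The $u_i$ form the counter,
$(x_g,y_g)$ is detector $g$, and $W=\{t,s_0,\ldots,s_{2m}\}$ is the
\emph{wire}. With positive parameters $\Gamma,\delta,\Lambda,\Omega$, the
rows of $w=Mz+q$ are
\begin{align}
w_{u_i}&=\delta^i-u_{i-1}+a_1u_i+a_2u_{i+1}+a_3u_{i+2}&&(i\in[N]),
\label{eq:u}\\
w_t&=t-1+\Lambda(s_0-s_1),\label{eq:t}\\
w_{s_0}&=s_0-u_1,\\
w_{s_j}&=\Lambda(2s_j-s_{j-1}-s_{j+1})+2y_{j/2}&&(j\in[2m]),\label{eq:s}\\
w_{x_g}&=x_g-\Gamma^2y_g+\Gamma(s_{2g}-\tau_g)-1&&(g\in[m]),\\
w_{y_g}&=x_g+y_g-1&&(g\in[m]).\label{eq:y}
\end{align}
Here $u_0=t$, $u_{N+1}=u_{N+2}=0$, $s_{2m+1}=s_{2m}$, and $y_{j/2}=0$ for
odd $j$. The coordinate of $z$ that belongs to a variable $v$ is
$v+\Omega$ if $v\in W$, and $v$ itself otherwise. This shift affects only
$q$. Each row involves variables at most two places from its own, so $M$
is pentadiagonal.

We record two facts for later use. First, if all $w_{s_j}$ in (\ref{eq:s})
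vanish, summing these rows gives
\begin{equation}\label{eq:sum}
\Lambda(s_0-s_1)=2\sum_gy_g .
\end{equation}
Second, call a maximal interval of basic counter variables a \emph{run}.
List a run of length $\ell$ by increasing subscript. Its principal
submatrix has determinant $D_\ell$, by expansion along the first row, and
the first column of the inverse is the positive vector
\begin{equation}\label{eq:col}
(D_{\ell-1},\ldots,D_0)^T/D_\ell .
\end{equation}
The rows of a run involve no variable of an earlier run. For a basis $B$,
we write $h=h(B)\geq0$ for the largest number with $u_1,\ldots,u_h\in B$.

\begin{lem}\label{lem:P}
For every $\Gamma>0$ and all sufficiently large $\Lambda$, $M$ is a
P-matrix.
\end{lem}

\begin{proof}
Suppose first that $t\notin B$. Then $M_{BB}$ is block triangular after
reordering. There is one block for each run, a block $(1)$ if $s_0\in B$,
and one block for the remaining variables. The runs have positive
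determinants by Lemma~\ref{lem:osc}(i). The determinant of the last block
is a polynomial in $\Lambda$. Its leading coefficient is a principal minor
of the positive definite form $s_1^2+\sum_{j=1}^{2m-1}(s_{j+1}-s_j)^2$,
multiplied by $1$ or $1+\Gamma^2$ for each detector. So $\det M_{BB}>0$
for large $\Lambda$.

Now let $t\in B$, and let $B'=B\setminus\{t\}$. Drop all constant terms,
set $t=1$, set the variables outside $B$ to zero, and solve $w_v=0$ for
$v\in B'$. The Schur complement $\det M_{BB}/\det M_{B'B'}$ is the
resulting number $w_t=1+\Lambda(s_0-s_1)$. By (\ref{eq:col}),
$u_1=\kappa_h$, so $s_0\in\{0,\kappa_h\}$. If $s_0=0$, then $s_1=0$ and
$w_t=1$.

Assume $s_0>0$. We have $y_g=\Gamma s_{2g}/(1+\Gamma^2)$ if
$x_g,y_g\in B$, and $y_g=0$ otherwise. As $\Lambda\to\infty$, the $s_j$
therefore tend to the solution of the basic rows of (\ref{eq:s}) without
the $y$-terms. If there is a least $j\geq1$ with $s_j\notin B$, then
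$s_1\to(1-1/j)s_0$, so $w_t>1$ for large $\Lambda$. Otherwise all $s_j$
tend to $s_0$. Then all $y_g$ are eventually nonnegative, and $w_t\geq1$
by (\ref{eq:sum}).
\end{proof}

We only need the arcs that leave bases $B\supseteq W$. From now on, a
\emph{hole} is a nonbasic counter variable. The \emph{state} of detector
$g$ is a pair of bits that indicate whether $x_g$ and $y_g$ are basic. The
basis is \emph{alarmed} if some detector is in state $01$. The
\emph{input} of detector $g$ is $0$ if $B$ is alarmed, and
$\chi_g(h\bmod K)$ otherwise.

\begin{lem}\label{lem:arcs}
The parameters can be chosen so that $M$ is a P-matrix, all values at all
bases $B\supseteq W$ are nonzero, and the arcs leaving such a basis are
exactly the following.
\begin{itemize}
\item[(i)] If $B$ is not alarmed, $u_{h+1}$ enters (provided $h<N$), or a
basic $u_i$ with $i>h+1$ leaves.
\item[(ii)] If $B$ is alarmed, any basic $u_i$ leaves.
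\item[(iii)] One detector moves to a successor state from this table:
\[
\begin{array}{l|cccc}
\text{current state}&10&00&01&11\\ \hline
\text{input }0&\text{none}&10,\ 01&11&10\\
\text{input }1&00,\ 11&01&11&\text{none}
\end{array}
\]
\end{itemize}
\end{lem}

\begin{proof}
For $B\supseteq W$, the equations that determine the variables in
(\ref{eq:u})--(\ref{eq:y}) do not involve $\Omega$. Choosing $\Omega$ last
and large makes the values of all wire variables positive.

Consider a run $u_i,\ldots,u_j$ with $i>1$. By (\ref{eq:col}) and
induction from the last run backwards,
\[
u_r=-\delta^i\bigl(D_{j-r}/D_{j-i+1}+O(\delta)\bigr)<0
\qquad(i\leq r\leq j)
\]
for small $\delta$. A hole $u_i$ with $i>h+1$ consequently has the value
$\delta^i-u_{i-1}+O(\delta^{i+1})>0$. For the remaining counter variables,
\[
u_r=t\,D_{h-r}/D_h+O(\delta)\quad(r\leq h),\qquad
w_{u_{h+1}}=-t/D_h+O(\delta),
\]
with error terms independent of $t$, $\Gamma$ and $\Lambda$. So (i) and
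(ii) hold if we ensure that $t>1/2$ at unalarmed bases and $t<-1/2$ at
alarmed ones.

With $\sigma_g=s_{2g}-\tau_g$, the values of the detector variables are
\[
\begin{array}{l|cccc}
\text{state}&10&00&01&11\\ \hline
\text{value of }x_g&1-\Gamma\sigma_g&\Gamma\sigma_g-1&
\Gamma\sigma_g-1-\Gamma^2&1-\Gamma\sigma_g/(1+\Gamma^2)\\
\text{value of }y_g&-\Gamma\sigma_g&-1&1&\Gamma\sigma_g/(1+\Gamma^2)
\end{array}
\]
So (iii) holds if $1/\Gamma<|\sigma_g|<\Gamma$ and $\sigma_g$ is positive
exactly for input $1$.

It remains to meet these conditions. Use (\ref{eq:sum}) to rewrite
$w_t=0$ as $t=1-2\sum_gy_g$, divide the rows (\ref{eq:s}) by $\Lambda$,
and let $\delta\to0$ and $\Lambda\to\infty$. If $\nu$ detectors are in
state $01$, the limit system reduces to
\[
s_0=\cdots=s_{2m}=\kappa_ht,\qquad
t=1-2\nu-\frac{2\Gamma}{1+\Gamma^2}\sum_{g\text{ in state }11}
(\kappa_ht-\tau_g).
\]
Since $\kappa_h\geq0$, this system is nonsingular, and the variables
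converge to its solution. As $\Gamma\to\infty$, that solution satisfies
\[
t\to1-2\nu,\qquad\sigma_g\to(1-2\nu)\kappa_h-\tau_g .
\]
By Lemma~\ref{lem:osc}(ii) and $\tau_g>0$, the last limit is positive for
input $1$ and negative for input $0$. There are finitely many bases, so it
suffices to take $\Gamma$ large, then $\delta$ small and $\Lambda$ large
(also for Lemma~\ref{lem:P}), and then $\Omega$ large.
\end{proof}

Lemma~\ref{lem:arcs} amounts to finitely many strict inequalities. After a
small perturbation of $q$ and of the entries within the band, we may also
assume that the problem is rational and nondegenerate. A walk that starts
at the basis $W$ visits only bases containing $W$.

\section{The pentadiagonal lower bound}
We use an exponential potential, as is standard in drift
analysis~\cite{Hajek}. Counting the basic counter variables is not enough.
When the detectors are nearly at rest for one residue, the counter can
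advance at that residue without risk, and the potential has to credit
such steps in advance.

Fix a basis $B\supseteq W$, and let $k$ be its number of basic counter
variables. The \emph{class} of $u_i$ is $(i-1)\bmod K$, so the first hole
has class $h\bmod K$. Detector $g$ is \emph{at rest for class $c$} if its
state is $10$ and $\chi_g(c)=0$, or its state is $11$ and $\chi_g(c)=1$.
Let $\rho_c$ count the detectors that are not at rest for $c$, and put
\[
\psi_c=\min\{1,\max\{0,\,2-4\rho_c/p\}\}.
\]
Lemma~\ref{lem:osc}(iii) gives $\rho_c+\rho_{c'}\geq p$ for $c\neq c'$.
Hence at most one $\psi_c$ is nonzero.

Order the holes by increasing subscript. Let $d_{c,0}$ be the number of
holes before the first hole of class $c$. For $j\geq1$, let $d_{c,j}$ be
the number of holes strictly between the $j$th and the $(j+1)$st hole of
class $c$. We set $d_{c,j}=\infty$ if class $c$ has at most $j$ holes.
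With $f(d)=\max\{0,1-d/J\}$ and $f(\infty)=0$, define
\[
E(B)=k+\sum_{c=0}^{K-1}\Bigl(\psi_cf(d_{c,0})+\sum_{j\geq1}f(d_{c,j})\Bigr).
\]

\begin{lem}\label{lem:E}
For large $n$, the function $E$ has the following properties.
\begin{itemize}
\item[(i)] A detector move increases $E$ by at most $4/p$.
\item[(ii)] If the first hole enters the basis, $E$ increases by at most
$1+1/J$. If its class $c$ has $\rho_c\leq p/4$, then $E$ does not change.
\item[(iii)] If a counter variable leaves the basis, $E$ does not
increase. For at least $k/2-m$ of the $k$ choices, it decreases by at
least $1$.
\item[(iv)] $E\leq5k/4+1$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Each $\psi_c$ changes by at most $4/p$, and at most one of them is
nonzero afterwards.

(ii) In class $c$, the number $d_{c,0}=0$ disappears and the other
$d_{c,j}$ move down by one place. In every other class $c'$, only
$d_{c',0}$ can change, and it drops by at most one. The increase is
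therefore
\[
(1-\psi_c)\bigl(1-f(d_{c,1})\bigr)+
\sum_{c'\neq c}\psi_{c'}\bigl(f(d_{c',0}-1)-f(d_{c',0})\bigr)\leq1+1/J .
\]
If $\rho_c\leq p/4$, then $\psi_c=1$ and the left side vanishes.

(iii) Let the variable have class $c$. The term $k$ drops by one, and no
$d_{c',j}$ with $c'\neq c$ decreases. One number $d_{c,j}$ is split into
two numbers $a,b$ with $a+b=d_{c,j}$, where $b=\infty$ is possible. The
contribution of class $c$ grows by
\[
\zeta\bigl(f(a)-f(a+b)\bigr)+f(b),\qquad
\zeta=\begin{cases}\psi_c&j=0,\\1&j\geq1.\end{cases}
\]
This is at most $1$, since $f$ is nonincreasing and
$f(a)+f(b)\leq1+f(a+b)$. Call a basic counter variable \emph{crowded} if
fewer than $J$ holes separate it from some hole of its own class. The
growth is zero if the variable is not crowded and $\psi_c=0$. At most
$\lceil N/K\rceil\leq m$ variables have a class with $\psi_c>0$. It remains
to show that at most $k/2$ variables are crowded.

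For a hole $u_i$, let $I_i$ be the longest interval
$u_{i+1},u_{i+2},\ldots$ that contains fewer than $J$ holes, and let $b_i$
count its basic variables. A basic variable lies in at most $J$ such
intervals, so
\begin{equation}\label{eq:count}
\sum_i\frac{b_i}{K-J}\leq\frac{Jk}{K-J}=\frac k4 .
\end{equation}
If $I_i$ contains $r\geq1$ variables of the class of $u_i$, its length is
at least $rK$, and so $b_i\geq rK-J\geq r(K-J)$. By (\ref{eq:count}), at
most $k/4$ variables are crowded by an earlier hole. The same bound holds
for later holes.

(iv) The terms with $\psi_c$ add up to at most $1$. Suppose $j\geq1$ and
$f(d_{c,j})>0$, and let $u_i$ be the $j$th hole of class $c$. At least
$K-1$ variables lie between $u_i$ and the next hole of its class, and at
most $J-1$ of them are holes. Thus $b_i\geq K-J$. By (\ref{eq:count}),
there are at most $k/4$ such terms.
\end{proof}

\begin{thm}\label{thm:penta}
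There is a constant $C$ with the following property. For every
sufficiently large $n$, there are a nondegenerate problem $\lcp(M,q)$ with
a pentadiagonal $n\times n$ P-matrix and a start basis from which \RE\
takes at least
\[
\Bigl(\frac{n}{C\ln^2n}\Bigr)^{n}
\]
steps in expectation.
\end{thm}

\begin{proof}
We take the problem of Section~\ref{sec:penta} and start at $W$. Give the
detector states $01,00,10,11$ the weights $1,4,6,7$, respectively. Let
$\Pi(B)$ be the product of the weights of all detectors, and put
\[
\lambda=p/100,\qquad\Phi(B)=\lambda^{E(B)}\,\Pi(B),\qquad
\Delta(B)=\sum_{B\to B'}\Bigl(\frac{\Phi(B')}{\Phi(B)}-1\Bigr).
\]
If $\Delta(B)\leq0$, a step from $B$ does not increase $\Phi$ in
expectation. For large $n$ we have $\lambda\geq2$, $\lambda^{1/J}\leq e$
and $\theta:=\lambda^{4/p}\leq1.02$.

By Lemmas~\ref{lem:arcs}(iii) and~\ref{lem:E}(i), the arcs of a single
detector contribute at most the following amounts to $\Delta(B)$:
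\[
\begin{array}{l|cccc}
\text{state}&10&00&01&11\\ \hline
\text{input }0&0&7\theta/4-2&7\theta-1&6\theta/7-1\\
\text{input }1&11\theta/6-2&\theta/4-1&7\theta-1&0
\end{array}
\]
The entries for state $01$ are at most $7$. All other nonzero entries are
at most $-1/8$.

Suppose that $B$ is not alarmed, and let $c=h\bmod K$. The detectors
contribute at most $-\rho_c/8$. Counter variables that leave contribute
nothing positive, by Lemma~\ref{lem:E}(iii). By Lemma~\ref{lem:E}(ii), the
one variable that may enter contributes $0$ if $\rho_c\leq p/4$, and
otherwise at most
\[
\lambda^{1+1/J}\leq e\lambda<p/32<\rho_c/8 .
\]
Hence $\Delta(B)\leq0$.

Suppose that $B$ is alarmed. No counter variable can enter, and all $k$
basic ones can leave. If $k\geq30m$, Lemma~\ref{lem:E}(iii) gives
\[
\Delta(B)\leq7m-(1-1/\lambda)(k/2-m)\leq0 .
\]
If $k<30m$, then by Lemma~\ref{lem:E}(iv) every successor $B'$ satisfies
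\[
\Phi(B')\leq\Phi_0:=7^m\lambda^{38m}.
\]

In all cases, one step increases $\Phi$ by at most $\Phi_0$ in
expectation. Moreover $\Phi(W)\leq\Phi_0$. Letting the walk stay at the
sink once it arrives, we conclude that the expectation of $\Phi$ after $j$
steps is at most $(j+1)\Phi_0$. By Lemma~\ref{lem:arcs}, the sink is not
alarmed and has $h=N$, so its potential is at least $\lambda^N$. Markov's
inequality now shows that the number $T$ of steps satisfies
\[
\Pr[T\leq j]\leq\frac{j+1}{Q},\qquad
Q=\frac{\lambda^N}{\Phi_0}=\lambda^{n-42m-2}\,7^{-m}.
\]
In particular, $T\geq\lfloor Q/2\rfloor$ with probability at least $1/2$.
Finally, $n/(100\ln^2n)\leq\lambda\leq n$ and $m=O(n/\ln n)$, so
$Q\geq(n/\ln^2n)^n\,e^{-O(n)}$.
\end{proof}

\section{Between three and five diagonals}
Write the worst-case expected number of steps of \RE\ on a class of
P-matrices of order $n$ as $n^{\eta n}$. Theorem~\ref{thm:penta} and
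Lemma~\ref{lem:upper} give $\eta=1-o(1)$ for every band with at least two
diagonals on each side of the main one. This includes bandwidth $5$ and
right half-bandwidth $2$, the first two shapes that the dynamic program
of~\cite{GS} does not reach.

The other nontriangular bands are Hessenberg. For all of them,
Theorem~\ref{thm:tri} gives $\eta\geq1/4-o(1)$, and for the full Hessenberg
class Morris's example gives $\eta\geq1/2-o(1)$. Our second construction
does not apply here, because its wire has to pass nonbasic detector
variables in both directions. We do not know whether $1/4$ is the right
constant for tridiagonal matrices, or whether $\eta$ stays bounded away
from $1$ for Hessenberg matrices.

\begin{thebibliography}{9}

\bibitem{FFGL}
J.~Foniok, K.~Fukuda, B.~G\"artner and H.-J.~L\"uthi.
Pivoting in linear complementarity: two polynomial-time cases.
\emph{Discrete Comput. Geom.} 42 (2009), 187--205.

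\bibitem{GS}
B.~G\"artner and M.~Sprecher.
A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix
linear complementarity problem. arXiv:1112.0217, 2011.

\bibitem{GT}
B.~G\"artner and A.~Thomas.
The niceness of unique sink orientations. arXiv:1606.07709, 2016.

\bibitem{Hajek}
B.~Hajek.
Hitting-time and occupation-time bounds implied by drift analysis with
applications. \emph{Adv. in Appl. Probab.} 14 (1982), 502--525.

\bibitem{MS}
J.~Matou\v{s}ek and T.~Szab\'o.
Random Edge can be exponential on abstract cubes.
\emph{Adv. Math.} 204 (2006), 262--277.

\bibitem{Morris}
W.~D. Morris, Jr.
Randomized pivot algorithms for P-matrix linear complementarity problems.
\emph{Math. Program.} 92 (2002), 285--296.

\bibitem{STW}
H.~Samelson, R.~M. Thrall and O.~Wesler.
A partition theorem for Euclidean $n$-space.
\emph{Proc. Amer. Math. Soc.} 9 (1958), 805--807.

\bibitem{SW}
A.~Stickney and L.~Watson.
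Digraph models of Bard-type algorithms for the linear complementarity
problem. \emph{Math. Oper. Res.} 3 (1978), 322--333.

\end{thebibliography}

\end{document}
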